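# Dimension-Free Linear Estimation in Schatten Norms under Two Quadratic Matrix Inequalities, and Grothendieck's Theorem for Triangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a real matrix that lies in two bounded sets with nonempty interiors, each induced by a quadratic matrix inequality (QMI). Errors are measured in the worst case over all positions of the two centers. For every Schatten norm, we show that a linear function of the centers is optimal among all estimators up to a factor independent of the dimensions and of the sets. The factor is an absolute constant for the Frobenius, nuclear and spectral norms, and is $O(r\log r)$ for the Schatten $r$-norm with $2\le r<\infty$. For Euclidean and nuclear norms, such an estimator is obtained from one semidefinite program. If the sets overlap with relative margin $\delta$, this program also gives the Chebyshev radius of their intersection within a factor $O(1/\delta)$. For arbitrary norms, a logarithmic loss is unavoidable. The main tool is an extension theorem for linear maps on triangular matrices, which yields the matrix analogue of Bourgain's Grothendieck theorem for the disc algebra.

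## 1 Introduction

In data-driven modeling and control, an energy bound on the noise confines the unknown system to the solution set of a quadratic matrix inequality (QMI) [2]. Shakouri, van Waarde and Camlibel [1] solved the estimation problem for one such set. Its center is a least-squares estimate and is a Chebyshev center in every norm. Its Chebyshev radius has a closed form in every unitarily invariant norm.

A second QMI appears as soon as the data are combined with a prior bound or with another experiment [3]. The intersection is then generally not QMI-induced, and the formulas of [1] no longer apply. Two questions arise. Is a linear estimator, such as regularized least squares, still nearly optimal? Can the attainable accuracy still be computed?

For vectors, the two sets are ellipsoids. Melkman and Micchelli [4] proved that a linear estimator is then minimax optimal in Euclidean norms, and Beck and Eldar [5] studied the Chebyshev center by semidefinite programming. For matrices, exact computation is out of reach. Even for one set, the radius in a general Euclidean norm is NP-hard to approximate within any constant below $\sqrt2$ [9], although a constant factor is attainable [8]. For intersections, the general results on linear estimates [6, Ch. 4] and semidefinite relaxations [7] lose factors that grow logarithmically with the dimension.

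In this paper, we remove the dependence on the dimension for two QMIs. The result holds for all norms of finite cotype and for the spectral norm, and hence for every Schatten norm. The sets may have arbitrary shapes and condition numbers. We also show that some restriction on the norm is necessary.

The difficulty is that two QMIs can force a matrix to be nearly triangular, while projections onto triangular matrices have norms of order at least $\log n$ [20]. Analytic functions pose the same obstacle. There, Bourgain [10] proved that Grothendieck's theorem nevertheless holds for the disc algebra. The corresponding question for triangular matrices goes back to Pisier (see [12] and the open problems in [13]), and we know of no published answer. We answer it affirmatively.

Our proof follows the strategy of Bourgain and Kislyakov [10, 11], which combines a change of density, an analytic partition of unity and truncation by outer functions. The new ingredient is a triangular partition of unity for an arbitrary matrix weight. It makes the weight diagonal in a larger space, where Cholesky factors can replace outer functions.

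Section 2 collects preliminaries. Section 3 states and proves the main results, Section 4 applies them to identification with prior knowledge, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

All matrices and vector spaces are real and finite-dimensional. A general norm is denoted by $|\cdot|$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_s$ for the Schatten $s$-norm. Thus, $\|\cdot\|_1$ is the nuclear norm. A *contraction* is a matrix with $\|X\|\le1$.

Inequalities between symmetric matrices refer to the semidefinite order. We set $\operatorname{abs}(X):=(X^\top X)^{1/2}$. For $D,P,Q\ge0$, we define
$$
\|X\|_D:=\max\{\|XD^{1/2}\|_{\rm F},\ \|D^{1/2}X\|_{\rm F}\},\qquad
w_{P,Q}(X):=\operatorname{tr}(X^\top PX)+\operatorname{tr}(XQX^\top).
$$
Note that $w_{P,Q}(X)\le\operatorname{tr}P+\operatorname{tr}Q$ for every contraction $X$.

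The space of upper triangular $n\times n$ matrices, equipped with the spectral norm, is $\mathcal U_n$. For a square matrix partitioned into square blocks of equal size, $\operatorname{tri}(X)$ is its block upper triangular part. The letter $c$ denotes an absolute constant whose value may change between occurrences.

### 2.2 Intersections of QMI-induced sets

The Chebyshev radius of a nonempty compact set $\mathcal X\subset\mathbb R^{p\times q}$ is
$$
\operatorname{rad}\mathcal X:=\min_C\max_{X\in\mathcal X}|C-X|.
$$
If $\mathcal X=-\mathcal X$, the triangle inequality shows that $C=0$ is a minimizer.

Let $\Pi$ be a symmetric matrix of size $q+p$ with $\Pi_{22}<0$ and $\Pi|\Pi_{22}:=\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}>0$. Completing the square gives
$$
\mathcal Z_p(\Pi):=\left\{Z\in\mathbb R^{p\times q}:\begin{bmatrix}I\\ Z\end{bmatrix}^\top\Pi\begin{bmatrix}I\\ Z\end{bmatrix}\ge0\right\}=C+L\mathcal SR.
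$$
Here, $\mathcal S$ is the set of contractions, $C=-\Pi_{22}^{-1}\Pi_{21}$, $L=(-\Pi_{22})^{-1/2}$ and $R=(\Pi|\Pi_{22})^{1/2}$; see [2].

Throughout, we consider two such sets,
$$
\mathcal Z_i=C_i+\mathcal E_i,\qquad \mathcal E_i=L_i\mathcal SR_i,\qquad i=1,2,
$$
with $L_i$ and $R_i$ invertible. We define
$$
\rho:=\operatorname{rad}(\mathcal E_1\cap\mathcal E_2)=\max\{|Z|:Z\in\mathcal E_1\cap\mathcal E_2\}.
$$
The sets *overlap with margin* $\delta\in(0,1]$ if $C_1+(1-\delta)\mathcal E_1$ and $C_2+(1-\delta)\mathcal E_2$ intersect.

**Proposition 1.** *Suppose that $\mathcal Z_1\cap\mathcal Z_2$ is nonempty. Then:*

*(a) $\operatorname{rad}(\mathcal Z_1\cap\mathcal Z_2)\le2\rho$, and this radius equals $\rho$ if $C_1=C_2$.*

*(b) If the sets overlap with margin $\delta$, then $\operatorname{rad}(\mathcal Z_1\cap\mathcal Z_2)\ge\delta\rho$.*

*Proof.* The difference of two points of the intersection belongs to $2(\mathcal E_1\cap\mathcal E_2)$. For equal centers, the intersection is a translate of $\mathcal E_1\cap\mathcal E_2$. This proves (a). If $Z_0$ belongs to both shrunken sets, then $Z_0+\delta(\mathcal E_1\cap\mathcal E_2)\subseteq\mathcal Z_1\cap\mathcal Z_2$. This proves (b). ∎

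In particular, no estimator, linear or not, can guarantee an error below $\rho$ for all positions of the centers.

A *linear estimator* is given by a linear map $\Lambda$ on $\mathbb R^{p\times q}$ and returns $\Lambda C_1+(\mathrm{id}-\Lambda)C_2$. Its worst-case error, over all centers and all $Z\in\mathcal Z_1\cap\mathcal Z_2$, is
$$
\operatorname{err}\Lambda:=\max\{|\Lambda E_1+(\mathrm{id}-\Lambda)E_2|:E_1\in\mathcal E_1,\ E_2\in\mathcal E_2\}\ \ge\ \rho .
$$

### 2.3 Cotype and matrix norm inequalities

**Definition 2.** Let $2\le r<\infty$ and $\kappa\ge1$. A norm has *cotype $(r,\kappa)$* if
$$
\sum_i|y_i|^r\le\kappa^r\,\mathbb E\Big|\sum_i\varepsilon_iy_i\Big|^r
$$
for every finite family $(y_i)$, where the $\varepsilon_i$ are independent uniform signs.

We use the following known results.

**Proposition 3.** *There is an absolute constant $c_0\ge1$ with the following properties.*

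*(a) [15] The Schatten $s$-norm has cotype $(2,c_0)$ for $1\le s\le2$, and cotype $(s,1)$ for $2\le s<\infty$.*

*(b) [16] $\|\operatorname{tri}(X)\|_s\le c_0s\|X\|_s$ for $2\le s<\infty$.*

*(c) [17] If $W\ge0$, $0\le A\le I$ and $\nu\ge1$, then*
$$
\|W^{1/(2\nu)}AW^{1/(2\nu)}\|_\nu^\nu\le\operatorname{tr}(WA^\nu)\le\operatorname{tr}(WA).
$$

*(d) [18] Let $u$ be a bilinear form on a pair of full matrix spaces with $|u(M,S)|\le\|M\|\|S\|$. Then there are $P,Q,P',Q'\ge0$, with total trace at most $c_0$, such that*
$$
2u(M,S)\le w_{P,Q}(M)+w_{P',Q'}(S)\quad\text{for all }M,S.
$$

*(e) [19] Let $T$ be a matrix-valued linear map on a subspace $\mathcal X$ of a matrix space. Suppose that $\|\sum_aT(X_a)\otimes E_a\|\le\eta\|\sum_aX_a\otimes E_a\|$ for all $k$ and all finite families $X_a\in\mathcal X$, $E_a\in\mathbb R^{k\times k}$. Then $T$ has a linear extension to the whole matrix space with $\|TX\|\le\eta\|X\|$.*

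Statement (c) is the Araki–Lieb–Thirring inequality, and (e) is the real Arveson–Wittstock theorem. Statement (d) is the noncommutative Grothendieck inequality of Pisier and Haagerup. Its real rectangular form follows by padding with zeros and complexifying.

## 3 Main results

The first theorem compares linear estimators with the lower bound $\rho$, which applies to all estimators.

**Theorem 4.** *There is an absolute constant $c$ such that the following statements hold for all $p$, $q$ and all $\mathcal E_1,\mathcal E_2$ as in Section 2.2.*

*(a) For every norm of cotype $(r,\kappa)$, there is a linear estimator with*
$$
\operatorname{err}\Lambda\le c\,r\log(r\kappa)\,\rho .
$$

*(b) For the spectral norm, there is a linear estimator with $\operatorname{err}\Lambda\le\frac\pi2\rho$.*

*(c) There is one linear estimator with $\operatorname{err}\Lambda\le c\log(p+q)\,\rho$ in every norm.*

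*Moreover, for $p=q=n\ge2$, there are sets $\mathcal E_1,\mathcal E_2$ and a norm of cotype $(\log_2(2n),2)$ for which every linear estimator satisfies*
$$
\operatorname{err}\Lambda\ge\tfrac15(\log n-1)\,\rho. \tag{1}
$$

By Proposition 3(a), the factor in (a) is an absolute constant for every Euclidean norm and for the Schatten $s$-norms with $1\le s\le2$. Inequality (1) shows that the dependence on $r$ is optimal up to the factor $\log r$. It also shows that the norm-independent optimality found in [1] is lost for linear estimators under two QMIs, even up to a constant.

Part (a) rests on the following extension theorem.

**Theorem 5.** *Let $\mathcal Y$ be a normed space of cotype $(r,\kappa)$, and let $T:\mathcal U_n\to\mathcal Y$ be linear with $|TX|\le\|X\|$. Then $T$ has a linear extension $\widetilde T:\mathbb R^{n\times n}\to\mathcal Y$ with*
$$
|\widetilde TX|\le c\,r\log(r\kappa)\,\|X\|,
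$$
*where $c$ is an absolute constant.*

Four auxiliary results prepare the proof. The first concerns Cholesky factors.

**Lemma 6.** *Let $B\ge0$, and let $K,\widetilde K\in\mathcal U_n$ have positive diagonals and satisfy $K^\top K=\widetilde K\widetilde K^\top=I+B$. Then:*

*(a) $\|K^{-1}\|\le1$ and $\|I-K^{-1}\|_{\rm F}^2\le\log\det(I+B)$. The same holds for $\widetilde K$.*

*(b) For diagonal $W\ge0$, both $\|(K-I)W^{1/2}\|_{\rm F}^2$ and $\|W^{1/2}(\widetilde K-I)\|_{\rm F}^2$ are at most $\operatorname{tr}(WB)$.*

*Proof.* Since $K^\top K\ge I$, the matrix $K^{-1}$ is a contraction. Its diagonal entries are $1/K_{ii}$, so $K_{ii}\ge1$. Hence,
$$
\|I-K^{-1}\|_{\rm F}^2\le2\sum_i(1-1/K_{ii})\le2\sum_i\log K_{ii}=\log\det(I+B).
$$
The squared length of the $i$th column of $K-I$ is $2+B_{ii}-2K_{ii}\le B_{ii}$, which gives (b). For $\widetilde K$, use rows instead of columns. ∎

The second result is the triangular partition of unity. No relation between the weight $D_0$ and the triangular structure is assumed.

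**Lemma 7.** *Let $D_0\ge0$ have trace one, and put $c_1:=1760$. There exist a positive definite $D\ge D_0$, numbers $\tau_k>0$ and matrices $A_k,B_k\in\mathcal U_n$, $k=1,\dots,\ell$, such that $\sum_kA_kB_k=I$ and*
$$
\sum_kH_k\le c_1I,\qquad \sum_k\tau_k^{-1}H_k\le c_1D^{-1},\qquad \sum_k\tau_k\operatorname{tr}H_k\le c_1, \tag{2}
$$
*both for $H_k=A_kA_k^\top$ and for $H_k=B_k^\top B_k$.*

*Proof.* Put $\tau_k=2^{1-k}$ for $k\ge0$, and choose $\ell\ge1$ with $n\tau_\ell\le1$. Let $\mathcal D:=\{D\ge0:\operatorname{tr}D\le2\}$.

*Step 1: a partition for each $D\in\mathcal D$.* Set $\Phi_0=I$ and $\Phi_\ell=0$. For $0<k<\ell$, take $K,\widetilde K$ from Lemma 6 with $B=(D/\tau_k)^4$, and set $\Phi_k=K^{-1}\widetilde K^{-1}$. Since $\|D^2K^{-1}\|\le\tau_k^2$ and $\|\widetilde K^{-1}D^2\|\le\tau_k^2$, we have
$$
\|\Phi_k\|\le1,\qquad\|D^2\Phi_k\|\le\tau_k^2,\qquad\|\Phi_kD^2\|\le\tau_k^2. \tag{3}
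$$
These bounds also hold for $k=0$ and $k=\ell$.

For $0<k<\ell$, write $I-\Phi_k=(I-K^{-1})+K^{-1}(I-\widetilde K^{-1})$. Lemma 6(a) gives
$$
\|I-\Phi_k\|_{\rm F}^2\le4\log\det\big(I+(D/\tau_k)^4\big).
$$
For every eigenvalue $\lambda$ of $D$, comparison with the integrals over $[\tau_k/2,\tau_k]$ yields
$$
\sum_k\tau_k\log\big(1+(\lambda/\tau_k)^4\big)\le2\int_0^\infty\log\big(1+(\lambda/\tau)^4\big)\,d\tau=2\sqrt2\,\pi\lambda .
$$
Consequently, $\sum_{k=0}^\ell\tau_k\|I-\Phi_k\|_{\rm F}^2\le16\sqrt2\,\pi+1\le73$.

Define
$$
\Delta_k:=(I-\Phi_k)^2-(I-\Phi_{k-1})^2,\qquad k=1,\dots,\ell .
$$
These matrices are upper triangular, depend continuously on $D$, and sum to $I$. Since $\|X^2\|_1\le\|X\|_{\rm F}^2$ and $\tau_k=\tau_{k-1}/2$,
$$
\sum_k\tau_k\|\Delta_k\|_1\le\tfrac32\cdot73\le110. \tag{4}
$$
Also, $I-(I-\Phi_k)^2=\Phi_k(2I-\Phi_k)=(2I-\Phi_k)\Phi_k$. Thus, (3) implies
$$
\|D^2\Delta_k\|\le15\tau_k^2,\qquad\|\Delta_kD^2\|\le15\tau_k^2. \tag{5}
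$$

*Step 2: choice of $D$.* By (4), the continuous map
$$
D\mapsto D_0+\frac1{220}\sum_k\tau_k\big(\operatorname{abs}(\Delta_k)+\operatorname{abs}(\Delta_k^\top)\big)
$$
sends $\mathcal D$ into itself. Brouwer's theorem provides a fixed point $D$. It satisfies $D\ge D_0$. It is positive definite, because $\sum_k\Delta_k=I$ implies that the $\Delta_k$ have no common nonzero null vector.

Let $H_k=\operatorname{abs}(\Delta_k)$ for all $k$, or $H_k=\operatorname{abs}(\Delta_k^\top)$ for all $k$. The fixed-point equation gives $H_k\le220\,D/\tau_k$. By (5) and the operator monotonicity of the square root, we also have $H_k\le15\,(D/\tau_k)^{-2}$.

Let $E$ be the spectral projector of $D$ for the interval $(0,\tau_k]$. Since $H_k\ge0$,
$$
H_k\le2EH_kE+2(I-E)H_k(I-E)\le440\,h(D/\tau_k),\qquad h(t):=\min\{t,t^{-2}\}.
$$
Along any positive geometric sequence with ratio $2$, both $h(t)$ and $th(t)$ sum to at most $4$. This proves the first two inequalities in (2). The third follows from (4).

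*Step 3: factorization.* It remains to write each $\Delta=\Delta_k$ as $AB$, with $A,B\in\mathcal U_n$, $AA^\top=\operatorname{abs}(\Delta^\top)$ and $B^\top B=\operatorname{abs}(\Delta)$. This is the classical triangular Riesz factorization. If $\Delta$ is invertible, take $B$ to be the Cholesky factor of $\operatorname{abs}(\Delta)$, and put $A=\Delta B^{-1}$. Then
$$
AA^\top=\Delta\operatorname{abs}(\Delta)^{-1}\Delta^\top=\operatorname{abs}(\Delta^\top).
$$
Otherwise, factor $\Delta+\epsilon I$ and let $\epsilon\to0$ along a sequence for which the bounded factors converge. ∎

The third result shows that, for a diagonal weight, a triangular truncation is exponentially close to bounded triangular matrices.

**Lemma 8.** *Let $W>0$ be diagonal, let $\|X\|\le1$ and $\|X\|_W\le1$, and put $G=\operatorname{tri}(X)$. For every integer $j\ge1$, there is a block upper triangular $G_j$ with*
$$
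\|G_j\|\le24c_0j,\qquad\|G-G_j\|_W\le24c_0j\,2^{-j}.
$$

*Proof.* Put $s=2j+2$ and $t=c_0s\le4c_0j$. Proposition 3(c), with $A=X^\top X$ and exponent $j+1$, gives $\|XW^{1/s}\|_s\le1$. Since $W$ is diagonal, $GW^{1/s}=\operatorname{tri}(XW^{1/s})$. Therefore, Proposition 3(b) shows that
$$
N:=t^{-2}W^{1/s}G^\top GW^{1/s}\quad\text{satisfies}\quad\|N\|_{j+1}\le1 .
$$

Let $\nu=(j+1)/j$ and
$$
H:=W^{1/2}(t^{-2}G^\top G-4I)W^{1/2}=W^{1/(2\nu)}NW^{1/(2\nu)}-4W .
$$
Let $E$ be the spectral projector of $H$ for its positive eigenvalues. Put $H_+=EH$ and $x=\operatorname{tr}(WE)$. Hölder's inequality and Proposition 3(c) give
$$
\operatorname{tr}H_+\le\|W^{1/(2\nu)}EW^{1/(2\nu)}\|_\nu-4x\le x^{j/(j+1)}-4x\le4^{-j}.
$$
The last step holds because $x^{j/(j+1)}-4x$ is positive only if $x^{1/(j+1)}<1/4$. Thus, $B:=W^{-1/2}H_+W^{-1/2}\ge0$ satisfies
$$
G^\top G\le4t^2(I+B),\qquad\operatorname{tr}(WB)\le4^{-j}.
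$$

Take $K$ from Lemma 6 and set $U=K^{-1}$. Then $U$ is an upper triangular contraction with $\|GU\|\le2t$. By Lemma 6(b),
$$
\|G(I-U)W^{1/2}\|_{\rm F}=\|GU(K-I)W^{1/2}\|_{\rm F}\le2t\,2^{-j}. \tag{6}
$$
Repeat the argument with $XX^\top$, $GG^\top$ and the factor $\widetilde K$. This yields an upper triangular contraction $V$ with $\|VG\|\le2t$ and
$$
\|W^{1/2}(I-V)G\|_{\rm F}\le2t\,2^{-j}. \tag{7}
$$

Finally, set $G_j=VG+GU-VGU$. Then $\|G_j\|\le6t$ and $G-G_j=(I-V)G(I-U)$. Inequalities (6) and (7) give $\|G-G_j\|_W\le4t\,2^{-j}$. ∎

The fourth result is a version of Pisier's factorization theorem [14]. We adapt his argument to real matrices.

**Lemma 9.** *Let $\mathcal Y$ have cotype $(r,\kappa)$, and let $T:\mathbb R^{n\times n}\to\mathcal Y$ be linear with $|TX|\le\eta\|X\|$. There is a $D_0\ge0$ of trace one such that*
$$
|TX|\le4\kappa\eta\,\|X\|_{D_0}^{1/r}\quad\text{for every contraction }X.
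$$

*Proof.* Assume $T\ne0$. Call a finite family $(X_i)$ *admissible* if all its signed sums are contractions. Let $\mu$ be the supremum of $(\sum_i|TX_i|^r)^{1/r}$ over admissible families. By cotype, $0<\mu\le\kappa\eta$.

Take a sequence of families approaching this supremum. For each family, choose functionals $(f_i)$ of norm one in the dual of $\ell_r(\mathcal Y)$ that attain the norm of $(TX_i)$. The bilinear forms
$$
(A,B)\mapsto\mu^{-1}\sum_if_i\big(T(AX_iB)\big)
$$
are bounded by $\|A\|\|B\|$. A subsequence converges to a form $\beta$ with $\beta(I,I)=1$.

If the block row $[A_1\ A_2]$ and the block column formed by $B_1,B_2$ are contractions, then the family $(A_1X_iB_1+A_2X_iB_2)$ is admissible. Hence,
$$
\beta(A_1,B_1)+\beta(A_2,B_2)\le1. \tag{8}
$$
Write $\beta(A,I)=\operatorname{tr}(D_1A)$ and $\beta(I,B)=\operatorname{tr}(D_2B)$. Both $D_1$ and $D_2$ have trace one and nuclear norm at most one, so both are positive semidefinite. Put $D_0=(D_1+D_2)/2$.

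For symmetric contractions $E,F$, apply (8) with
$$
A_1=(I-\epsilon E^2)^{1/2},\quad A_2=-\sqrt\epsilon\,E,\quad B_1=(I-\epsilon F^2)^{1/2},\quad B_2=\sqrt\epsilon\,F.
$$
The terms of first order in $\epsilon$ give
$$
-\beta(E,F)\le\tfrac12\operatorname{tr}(D_1E^2)+\tfrac12\operatorname{tr}(D_2F^2). \tag{9}
$$

Now let $X$ be a contraction, and put $A=(I-\operatorname{abs}(X^\top))^{1/2}$ and $B=(I-\operatorname{abs}(X))^{1/2}$. Let $O$ be an orthogonal polar factor of $X$. For every contraction $S$, the matrix
$$
ASB\pm X=\begin{bmatrix}A&\operatorname{abs}(X^\top)^{1/2}\end{bmatrix}\begin{bmatrix}S&0\\0&\pm O\end{bmatrix}\begin{bmatrix}B\\ \operatorname{abs}(X)^{1/2}\end{bmatrix}
$$
is a contraction. Thus, adjoining $X$ to $(AX_iB)$ gives an admissible family. In the limit,
$$
(|TX|/\mu)^r\le1-|\beta(A,B)|^r\le r\big(1-\beta(A,B)\big).
$$

Use (9) with $E=I-A$ and $F=I-B$. Since $E^2\le E\le\operatorname{abs}(X^\top)$ and $F^2\le F\le\operatorname{abs}(X)$, we get
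$$
1-\beta(A,B)\le\tfrac32\operatorname{tr}\big(D_1\operatorname{abs}(X^\top)\big)+\tfrac32\operatorname{tr}\big(D_2\operatorname{abs}(X)\big)\le3\sqrt2\,\|X\|_{D_0}.
$$
The last step is the Cauchy–Schwarz inequality. The claim follows because $(3\sqrt2\,r)^{1/r}\le4$ for $r\ge2$. ∎

We now combine the four lemmas.

*Proof of Theorem 5.* Choose an extension of $T$ with the smallest operator norm $\eta$. Apply Lemma 9 to this extension, and apply Lemma 7 to the resulting $D_0$. We construct a second extension and compare its norm with $\eta$.

With $e_k$ denoting the standard basis of $\mathbb R^\ell$, define
$$
\mathbf A=\sum_kA_k\otimes e_k^\top,\qquad\mathbf B=\sum_kB_k\otimes e_k,\qquad W=I_n\otimes\operatorname{diag}(\tau_1,\dots,\tau_\ell).
$$
Then $\mathbf A\mathbf B=I$. By (2), each of the numbers
$$
\|\mathbf A\|,\quad\|\mathbf B\|,\quad\|\mathbf AW^{1/2}\|_{\rm F},\quad\|W^{1/2}\mathbf B\|_{\rm F},\quad\|D^{1/2}\mathbf AW^{-1/2}\|,\quad\|W^{-1/2}\mathbf BD^{1/2}\|
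$$
is at most $\sqrt{c_1}$. Hence, for all $X$ and $Y$,
$$
\begin{aligned}
\|\mathbf BX\mathbf A\|&\le c_1\|X\|,&\qquad\|\mathbf BX\mathbf A\|_W&\le c_1\|X\|,\\
\|\mathbf AY\mathbf B\|&\le c_1\|Y\|,&\qquad\|\mathbf AY\mathbf B\|_D&\le c_1\|Y\|_W .
\end{aligned} \tag{10}
$$

Partition matrices of size $n\ell$ into blocks of size $\ell$. If $X\in\mathcal U_n$, then $\mathbf BX\mathbf A$ is block upper triangular. If $Y$ is block upper triangular, then $\mathbf AY\mathbf B\in\mathcal U_n$. Therefore,
$$
\mathcal PX:=\mathbf A\operatorname{tri}(\mathbf BX\mathbf A)\,\mathbf B
$$
is a linear projection onto $\mathcal U_n$, and $T\mathcal P$ extends $T$.

Fix a contraction $X$. Apply Lemma 8 to $\mathbf BX\mathbf A/c_1$, and put $X_j=c_1\mathbf AG_j\mathbf B\in\mathcal U_n$. With $b=24c_0c_1^2$, (10) gives
$$
\|X_j\|\le bj,\qquad\|\mathcal PX-X_j\|_D\le bj\,2^{-j}.
$$
Since $D>0$, the sequence $X_j$ converges to $\mathcal PX$. Moreover, $Y_j:=(X_{j+1}-X_j)/(3bj)$ is a contraction with $\|Y_j\|_{D_0}\le\|Y_j\|_D\le2^{-j}$.

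Let $J\ge1$. We bound $TX_J$ by the hypothesis on $T$, and the later increments by Lemma 9:
$$
|T\mathcal PX|\le bJ+12b\kappa\eta\sum_{j\ge J}j\,2^{-j/r}\le bJ+108\,b\kappa r^2\,2^{-J/(2r)}\,\eta .
$$
Here we used $\sum_{j\ge1}j\,2^{-j/(2r)}\le9r^2$.

Take $J=\lceil2r\log_2(216\,b\kappa r^2)\rceil$. Then the extension $T\mathcal P$ has norm at most $bJ+\eta/2$. Minimality of $\eta$ gives $\eta\le2bJ\le c\,r\log(r\kappa)$. ∎

To deduce Theorem 4, we split the intersection into two triangular parts.

*Proof of Theorem 4.* Take singular value decompositions $L_2^{-1}L_1=U_1\Sigma_LV_1^\top$ and $R_1R_2^{-1}=U_2\Sigma_RV_2^\top$. Write $Z=LSR$, where $L=L_1V_1$ and $R=U_2^\top R_1$. In the coordinate $S$, the sets become
$$
\mathcal E_1=\{S:\|S\|\le1\},\qquad\mathcal E_2=\{S:\|\Sigma_LS\Sigma_R\|\le1\}.
$$
We write $|S|$ for $|LSR|$. This change of coordinates preserves cotype.

(a) Choose integers $\alpha_i,\beta_j$ with
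$$
2^{\alpha_i}\le(\Sigma_L)_{ii}<2^{\alpha_i+1},\qquad2^{-\beta_j-1}<(\Sigma_R)_{jj}\le2^{-\beta_j},
$$
and define $(\Omega S)_{ij}=2^{\alpha_i-\beta_j}S_{ij}$. The norms $\|\Omega S\|$ and $\|\Sigma_LS\Sigma_R\|$ are within a factor $2$ of each other. In particular, $|S|\le\rho\max\{\|S\|,2\|\Omega S\|\}$.

Write $S=S_-+S_+$, where $S_-$ retains the entries with $\alpha_i\le\beta_j$. For a fixed $d$, retaining only the entries with $\alpha_i-\beta_j=d$ gives a direct sum of submatrices, so it does not increase the spectral norm. Summing geometric series over $d$, we obtain
$$
\|\Omega S_-\|\le2\|S\|,\qquad\|S_+\|\le\|\Omega S\|. \tag{11}
$$
Applying (11) to $S_-$ and $S_+$ themselves gives
$$
|S_-|\le4\rho\|S_-\|,\qquad|S_+|\le2\rho\|\Omega S_+\|. \tag{12}
$$

List the $p$ rows and $q$ columns together in nondecreasing order of the levels $\alpha_i,\beta_j$, with rows first in ties. Row $i$ precedes column $j$ exactly when $\alpha_i\le\beta_j$. Thus, the matrices $S_-$ are exactly the submatrices, in these positions, of elements of $\mathcal U_{p+q}$. Extracting a submatrix and padding with zeros are both contractive, so Theorem 5 applies to linear maps on the space of matrices $S_-$. Reversing the list gives the same conclusion for the matrices $S_+$.

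Let $\theta$ be the constant $c\,r\log(r\kappa)$ of Theorem 5. By (12), there are linear maps $T_1,T_2$ on $\mathbb R^{p\times q}$ such that, for all $S$,
$$
T_1S_-=S_-,\quad|T_1S|\le4\theta\rho\|S\|,\qquad T_2S_+=S_+,\quad|T_2S|\le2\theta\rho\|\Omega S\|.
$$
To obtain $T_2$, extend the restriction of $\Omega^{-1}$ to the matrices $S_+$, and compose with $\Omega$.

Define $\Lambda S:=T_1S-T_2S_-$. Then $(\mathrm{id}-\Lambda)S=T_2S-T_1S_+$, and (11) yields
$$
|\Lambda S|\le8\theta\rho\|S\|,\qquad|(\mathrm{id}-\Lambda)S|\le6\theta\rho\|\Omega S\|.
$$
Since $\|\Omega S\|\le2$ on $\mathcal E_2$, we conclude that $\operatorname{err}\Lambda\le20\theta\rho$.

(b) We verify the hypothesis of Proposition 3(e) for the map $T:\operatorname{diag}(S,\Sigma_LS\Sigma_R)\mapsto LSR$, using Gaussian sign rounding as in [21]. Let $\mathbf S$ have $k\times k$ blocks $\mathbf S_{ij}$, and suppose that $\mathbf S$ and $(\Sigma_L\otimes I)\mathbf S(\Sigma_R\otimes I)$ are contractions. There are $Y\in\mathbb R^{p\times k}$ and $U\in\mathbb R^{q\times k}$ of unit Frobenius norm such that
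$$
\|(L\otimes I)\mathbf S(R\otimes I)\|=\sum_{i,j}y_i^\top\mathbf S_{ij}u_j,
$$
where $y_i^\top$ and $u_j^\top$ are the rows of $L^\top Y$ and $RU$.

Let $\hat y_i,\hat u_j$ be unit vectors in the directions of $y_i,u_j$, chosen arbitrarily for zero vectors. For independent standard Gaussian vectors $g,g'$, put
$$
S_{ij}=\operatorname{sign}(\hat y_i^\top g)\;\hat y_i^\top\mathbf S_{ij}\hat u_j\;\operatorname{sign}(\hat u_j^\top g').
$$
Both $S$ and $\Sigma_LS\Sigma_R$ are compressions of contractions, so $\|LSR\|\le\rho$. Therefore,
$$
\frac2\pi\sum_{i,j}y_i^\top\mathbf S_{ij}u_j=\mathbb E\,(Yg)^\top LSR\,(Ug')\le\rho .
$$
Proposition 3(e) provides an extension $\widetilde T$ of norm at most $\pi\rho/2$. In the original coordinates, define $\Lambda(LSR):=\widetilde T\operatorname{diag}(S,0)$. Then $(\mathrm{id}-\Lambda)(LSR)=\widetilde T\operatorname{diag}(0,\Sigma_LS\Sigma_R)$, and hence $\operatorname{err}\Lambda\le\pi\rho/2$.

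(c) Take $\Lambda S=S_-$. Proposition 3(b), with $s=\max\{2,\log(p+q)\}$, gives $\|S_\pm\|\le c\log(p+q)\|S\|$. The claim follows from (12) and $\Omega S_+=(\Omega S)_+$.

It remains to prove (1), for which we use the example of [20]. Let $\Gamma=\operatorname{diag}(n^2,n^4,\dots,n^{2n})$. Take $\mathcal E_1=\mathcal S$, $\mathcal E_2=\Gamma^{-1}\mathcal S\Gamma$ and
$$
|Z|=\|\operatorname{diag}(Z,\Gamma Z\Gamma^{-1})\|.
$$
Then $\rho=1$. On matrices of size $2n$, the spectral norm is within a factor $2$ of the Schatten norm of exponent $\log_2(2n)$. This gives the stated cotype.

The sets and the norm are invariant under sign changes of rows and columns. Averaging $\Lambda$ over these symmetries does not increase its error $\eta$. We may therefore assume that $\Lambda Z=M\circ Z$, an entrywise product. Testing matrices with one nonzero entry gives $|M_{ij}|\le\eta n^{-2}$ for $i>j$, and $|1-M_{ij}|\le\eta n^{-2}$ for $i<j$.

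Let $H_{ij}=1/(j-i)$ for $i\ne j$, and $H_{ii}=0$. Hilbert's inequality gives $\|H\|\le\pi$. Testing with the all-ones vector gives $\|\operatorname{tri}(H)\|\ge\log n-1$. Hence,
$$
\log n-1\le\|M\circ H\|+\eta n^{-2}\|H\|_{\rm F}\le(\pi+1)\eta,
$$
which proves (1). ∎

We next make the estimator computable for norms of the form
$$
|Z|=\|\mathcal H(Z)\|_1, \tag{13}
$$
where $\mathcal H$ is an injective matrix-valued linear map. This class contains the nuclear norm, the entrywise $\ell_1$-norm and every Euclidean norm. For a Euclidean norm, $\mathcal H(Z)$ is a column vector.

For $P_i,Q_i\ge0$, put $f_i(Z):=w_{P_i,Q_i}(L_i^{-1}ZR_i^{-1})$, $i=1,2$. Consider
$$
\begin{aligned}
\gamma:=\min_{P_i,Q_i\ge0}\quad&\frac12\sum_{i=0}^2(\operatorname{tr}P_i+\operatorname{tr}Q_i)\\
\text{subject to}\quad&2\operatorname{tr}\big(M^\top\mathcal H(Z)\big)\le w_{P_0,Q_0}(M)+f_1(Z)+f_2(Z)\quad\text{for all }M,Z .
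\end{aligned} \tag{14}
$$
The constraint says that one quadratic form, with coefficients affine in the unknowns, is nonnegative. Thus, (14) is a semidefinite program of polynomial size.

**Theorem 10.** *There is an absolute constant $c$ such that $\rho\le\gamma\le c\rho$ for every norm of the form (13). For an optimal solution of (14), the regularized least-squares estimate*
$$
\hat Z:=\arg\min_Z\ \big(f_1(Z-C_1)+f_2(Z-C_2)\big) \tag{15}
$$
*is unique and satisfies $|Z-\hat Z|\le\gamma$ for all $Z\in\mathcal Z_1\cap\mathcal Z_2$. If the sets overlap with margin $\delta$, then*
$$
\operatorname{rad}(\mathcal Z_1\cap\mathcal Z_2)\le\gamma\le\frac c\delta\operatorname{rad}(\mathcal Z_1\cap\mathcal Z_2).
$$

*Proof.* The norm has cotype $(2,c_0)$. Take $\Lambda$ from Theorem 4(a), and put $\Lambda_1=\Lambda$ and $\Lambda_2=\mathrm{id}-\Lambda$. The bilinear forms
$$
u_i(M,S)=\operatorname{tr}\big(M^\top\mathcal H(\Lambda_i(L_iSR_i))\big),\qquad i=1,2,
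$$
are bounded by $c\rho\|M\|\|S\|$. Apply Proposition 3(d) to each, substitute $S=L_i^{-1}ZR_i^{-1}$, and add the two inequalities. This gives a feasible point of (14) with cost at most $c\rho$. The minimum is attained because sublevel sets are compact.

Fix an optimal solution. If $f_1(Z)+f_2(Z)=0$, scaling $Z$ in the constraint forces $\mathcal H(Z)=0$. Hence, $f_1+f_2$ is positive definite and $\hat Z$ is unique.

Let $F$ be the objective in (15). For $Z\in\mathcal Z_1\cap\mathcal Z_2$,
$$
(f_1+f_2)(Z-\hat Z)=F(Z)-F(\hat Z)\le F(Z)\le\sum_{i=1}^2(\operatorname{tr}P_i+\operatorname{tr}Q_i).
$$
Insert $Z-\hat Z$ into the constraint and maximize over contractions $M$. This gives $|Z-\hat Z|\le\gamma$. The case $C_1=C_2=0$ gives $\rho\le\gamma$, and the last statement follows from Proposition 1(b). ∎

Without a margin, the radius can be zero while $\rho>0$, as for two intervals that touch. However, whenever $\mathcal Z_1\cap\mathcal Z_2$ is nonempty, the doubled sets $C_i+2\mathcal E_i$ overlap with margin $1/2$. Thus, $\gamma$ is always at most $c$ times the Chebyshev radius of their intersection.

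Theorem 5 also gives the triangular form of Bourgain's theorem.

**Theorem 11.** *There is an absolute constant $c$ such that, for every $n$, the dual space $\mathcal U_n^*$ has cotype $(2,c)$. Moreover, every bilinear form of norm one on $\mathcal U_n\times\mathcal U_n$ extends to a bilinear form of norm at most $c$ on $\mathbb R^{n\times n}\times\mathbb R^{n\times n}$. Consequently, Proposition 3(d) holds for bilinear forms on triangular matrices, with a different absolute constant.*

*Proof.* Let $x_1,\dots,x_m\in\mathcal U_n^*$, and put $a=\mathbb E|\sum_i\varepsilon_ix_i|$, where $|\cdot|$ is the dual norm. For $X\in\mathcal U_{n2^m}$, denote its diagonal $n\times n$ blocks by $X(\varepsilon)$, $\varepsilon\in\{\pm1\}^m$. The map
$$
TX=\Big(\mathbb E\,\varepsilon_i\,x_i\big(X(\varepsilon)\big)\Big)_{i=1}^m
$$
into $\ell_1^m$ has norm at most $a$. Since $\ell_1^m$ has cotype $(2,c_0)$, Theorem 5 gives an extension $\widetilde T$ of norm at most $ca$. The form $u(M,X)=\sum_iM_{ii}(\widetilde TX)_i$ also has norm at most $ca$.

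Choose contractions $S_i\in\mathcal U_n$ with $x_i(S_i)=|x_i|$, and numbers $t_i$ with $\sum_it_i^2=1$. Let $X_i$ be block diagonal with $X_i(\varepsilon)=\varepsilon_it_iS_i$, and let $M_i=e_ie_i^\top$. The sums $\sum_iX_iX_i^\top$, $\sum_iX_i^\top X_i$ and $\sum_iM_i^2$ are all at most $I$. Summing the inequality of Proposition 3(d) over $i$ gives
$$
\sum_it_i|x_i|=\sum_iu(M_i,X_i)\le ca .
$$
Maximizing over $(t_i)$ proves the cotype assertion.

A bilinear form on $\mathcal U_n\times\mathcal U_n$ is a linear map $\mathcal U_n\to\mathcal U_n^*$. By the first assertion, Theorem 5 extends it in its first variable. The result is a linear map from the second copy of $\mathcal U_n$ to $\mathbb R^{n\times n}$ with the nuclear norm. A second application of Theorem 5 completes the proof. ∎

## 4 Applications to data-driven modeling and control

Consider the autoregressive models of [1, Sec. 4]. Their data satisfy
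$$
Y_+=Z_{\rm true}^\top X_-+W_-,
$$
where $X_-$ contains the input and output regressors, $Z_{\rm true}$ contains the unknown coefficients, and $W_-$ contains the noise samples. Assume that $X_-$ has full row rank and that $W_-W_-^\top\le\Theta$ for a known $\Theta>0$.

Let $C_1=(X_-X_-^\top)^{-1}X_-Y_+^\top$ be the least-squares estimate, and put $V=(Y_+-C_1^\top X_-)(Y_+-C_1^\top X_-)^\top$. Orthogonality of the residual and the regressors gives
$$
(Y_+-Z^\top X_-)(Y_+-Z^\top X_-)^\top=V+(Z-C_1)^\top X_-X_-^\top(Z-C_1). \tag{16}
$$
The data-consistent systems therefore form the set
$$
\Sigma=C_1+\mathcal E_1,\qquad\mathcal E_1=(X_-X_-^\top)^{-1/2}\,\mathcal S\,(\Theta-V)^{1/2}.
$$

### 4.1 Estimation with prior knowledge

Suppose that prior knowledge, or a second experiment, provides a set $\Sigma_{\rm pk}=C_2+\mathcal E_2$ as in Section 2.2. If both bounds hold with some slack, then (15) is nearly optimal for the particular data that were observed.

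**Proposition 12.** *Let the norm have the form (13). Suppose that, for some $\delta\in(0,1]$,*
$$
W_-W_-^\top\le(1-\delta)^2\Theta,\qquad Z_{\rm true}\in C_2+(1-\delta)\mathcal E_2 .
$$
*Then the estimate (15), which does not use $\delta$, satisfies*
$$
\max_{Z\in\Sigma\cap\Sigma_{\rm pk}}|Z-\hat Z|\le\gamma\le\frac c\delta\operatorname{rad}(\Sigma\cap\Sigma_{\rm pk}).
$$

*Proof.* By (16), $V\le(1-\delta)^2\Theta$, so $\Theta-V>0$. The same identity gives
$$
(Z_{\rm true}-C_1)^\top X_-X_-^\top(Z_{\rm true}-C_1)\le(1-\delta)^2\Theta-V\le(1-\delta)^2(\Theta-V).
$$
Thus, the sets overlap with margin $\delta$, and Theorem 10 applies. ∎

The constant is independent of the model order, the numbers of inputs and outputs, the length of the experiment and the conditioning of the data.

### 4.2 Norms for modeling and control

The class (13) includes the frequency-weighted $\mathcal H_2$ error of a finite impulse response model, provided that the weights define a norm. It also includes the nuclear norm of a block Hankel matrix containing all impulse response coefficients.

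For robust control, one usually needs a spectral norm ball around a nominal model. Theorem 4(b) provides a ball containing $\Sigma\cap\Sigma_{\rm pk}$ whose center is linear in $C_1$ and $C_2$. Under the slack assumptions of Proposition 12, its radius is at most $\pi/(2\delta)$ times the smallest possible radius.

### 4.3 An example

Another way to combine two QMIs is to add them with nonnegative scalar multipliers and then apply [1]. This can lose an arbitrarily large factor. Take $p=1$, $q=2$, $0<\epsilon<1$ and
$$
\Pi_1=\operatorname{diag}(1,\epsilon^2,-1),\qquad\Pi_2=\operatorname{diag}(\epsilon^2,1,-1).
$$
Every matrix in the intersection has entries of modulus at most $\epsilon$. In the Frobenius norm, $\rho\le\sqrt2\,\epsilon$, and Theorem 10 gives $\gamma\le c\epsilon$.

In contrast, the upper left block of every convex combination of $\Pi_1$ and $\Pi_2$ has a diagonal entry of at least $1/2$. The induced set therefore has radius at least $1/\sqrt2$, however small $\epsilon$ is.

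## 5 Conclusions

Under two QMIs, linear estimators are minimax optimal up to a dimension-free factor in every Schatten norm. In Euclidean and nuclear norms, a semidefinite program supplies such an estimator and a certified error bound. The underlying extension theorem also establishes Grothendieck's theorem for triangular matrices.

Apart from $\pi/2$ in the spectral case, the dimension-free constants obtained here are very large and have not been optimized. The computed bound $\gamma$ is valid independently of their values. It remains open whether one constant serves for all unitarily invariant norms, and whether the Frobenius radius of an individual intersection admits an efficient constant-factor approximation without an overlap margin.
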